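# Objective qualifications and a sharp Dini condition in pseudoconvex vector semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In convex vector semi-infinite optimization, the Karush-Kuhn-Tucker conditions with positive weights characterize proper efficiency under the locally Farkas-Minkowski constraint qualification. This paper proves the same characterization, on convex feasible sets, for locally Lipschitz objectives which are only pseudoconvex on the feasible set and satisfy one of three local objective qualifications. For a continuously differentiable objective, it is enough that the gradient be Dini continuous at the given point. Proper efficiency is obtained on every bounded part of the feasible set, and on the whole set when each objective is convex or grows at least linearly. The pointwise Dini condition is sharp: every concave modulus violating it admits a planar bi-objective counterexample with a Slater point. The results generalize the KKT theorems of Goberna, Guerra-Vazquez and Todorov [Eur J Oper Res 249 (2016) 32-40].

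## 1 Introduction

This paper is concerned with the vector semi-infinite optimization (SIO) problem

$$P:\ \text{"min"}\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_t(x)\le 0,\ t\in T,\tag{1}$$

where $p\ge2$ and $T$ is an arbitrary set. Each $g_t:\mathbb R^n\to\mathbb R$ is locally Lipschitz and regular in the sense of Clarke (e.g., convex or $\mathcal C^1$), and the *feasible set* $X$ is supposed to be non-empty and convex. The objectives $f_i$ are locally Lipschitz on an open convex set $\Omega\supset X$.

For $y,z\in\mathbb R^p$, the notation $y<z$ means that $y_i<z_i$ for every $i$, while $y\le z$ means that $y\neq z$ and $y_i\le z_i$ for every $i$. A point $\bar x\in X$ is *weakly efficient* when no $x\in X$ satisfies $f(x)<f(\bar x)$. It is *properly efficient on* $K\subset X$ when, for some $\rho>0$,

$$f_i(\bar x)-f_i(x)\le\rho\max\{0,\,f_1(x)-f_1(\bar x),\dots,f_p(x)-f_p(\bar x)\},\quad x\in K,\ i=1,\dots,p.\tag{2}$$

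For $K=X$ this is Geoffrion's definition [8]. The sets of weakly and properly efficient points are written $X_{wE}$ and $X_{pE}$. The *local* notions are obtained by intersecting $X$ with some ball centered at $\bar x$.

Our starting point is a theorem of Goberna, Guerra-Vazquez and Todorov [9, Theorems 27 and 29]. They assume that all the data are convex, that $T$ is compact Hausdorff and that $(t,x)\mapsto g_t(x)$ is continuous. Under the locally Farkas-Minkowski constraint qualification (LFMCQ), they show that $\bar x\in X_{wE}$ (respectively, $\bar x\in X_{pE}$) exactly when a Karush-Kuhn-Tucker (KKT) condition holds with weights $\lambda\ge0_p$ (respectively, $\lambda>0_p$). Their proof goes through the minimization of $\sum_i\lambda_if_i$. That route is closed for pseudoconvex objectives, since a properly efficient point may then minimize no weighted sum (Example 13).

We prove in Theorem 14 that the characterization nevertheless remains valid, for bounded $X$, when each objective belongs to any one of the following classes:

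(a) convex functions on $\Omega$;

(b) quasiconvex functions on $\Omega$ having no zero subgradient at $\bar x$;

(c) pseudoconvex $\mathcal C^1$ functions on $\Omega$;

(d) pseudoconvex functions on $X$ none of whose subgradients at $\bar x$ is an inner or an outer normal to $X$;

(e) $\mathcal C^1$ functions which are pseudoconvex on $X$ and whose gradient is Dini continuous at $\bar x$ relative to $X$.

For unbounded $X$ we get proper efficiency on every bounded subset, and on $X$ itself if each objective is convex or grows at least linearly. So the theorem of [9] is a particular case.

The new hypotheses leave little room for improvement. For a function with Hölder gradient on a compact $X$, pseudoconvexity on $X$ is necessary and sufficient for the positive-weight KKT condition to imply proper efficiency with all choices of linear companion objectives (Corollary 16). Moreover, in (e), no concave non-Dini modulus can be allowed (Theorem 17).

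The new part of Theorem 14 is the sufficiency of the KKT condition for *proper* efficiency. The other parts follow by standard arguments. Indeed, pseudoconvexity has been used to obtain sufficient conditions since [18], weakly efficient points of quasiconvex problems are characterized in [16], and necessary conditions for non-convex vector SIO appear in [11] and [15]. Convex sets described by regular non-convex constraints are considered in [7]. Goberna and Kanzi [10] remove the continuity assumption of [9], but they keep the convexity of the data, as does the characterization of Geoffrion solutions in [17].

The closest antecedents for non-convex objectives are of two kinds. Choo [5] deals with linear fractional problems on polytopes (see [13] for unbounded polyhedra). Other authors postulate an inequality between increments and derivatives. This may be an invexity-type condition [3], or an inequality with positive factors, as in [14], where the factors are *assumed* to obey uniform bounds: see Chew and Choo [4] for pseudolinear data, and Hanson, Pini and Singh [12]. The main work here consists in *deriving* such an inequality from pseudoconvexity (Theorem 10). We know of no earlier result of this type for the classes (b)-(e). Lemma 8 adapts an argument of Plastria [19] on Lipschitz quasiconvex functions. The dyadic iteration in Lemma 9 and the role of the Dini condition are analogous to those in the Hopf-Oleinik lemma for elliptic equations (see [1]).

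Non-smooth quasiconvex objectives occur in robust optimization, because the worst case of a family of quasiconvex costs is again quasiconvex. Example 18 treats this model.

Section 2 collects the tools and proves an estimate along segments. Section 3 introduces three objective qualifications and deduces the key inequality from each of them. Section 4 characterizes proper efficiency through the cone of feasible directions, with no constraint qualification. Section 5 contains the KKT theorem and the sharpness results.

## 2 Preliminaries

We keep the notation of [9]. Thus $B(x,r)$ is an open Euclidean ball, $\operatorname{cone}Z$ is the convex cone generated by $Z\cup\{0_n\}$, and $Z^+$ and $Z^-=-Z^+$ are the positive and negative polar cones of $Z$.

For a locally Lipschitz $h:\Omega\to\mathbb R$, let $\partial h$ and $h^\circ$ be its Clarke subdifferential and its Clarke directional derivative. The function $h$ is *regular* at $x$ if the one-sided derivative $h'(x;\cdot)$ exists and equals $h^\circ(x;\cdot)$. Convex and $\mathcal C^1$ functions are regular, and for them $\partial h$ is the convex subdifferential and the gradient, respectively. We need the following facts from [6, Chapter 2].

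- **(C1)** The set $\partial h(x)$ is the convex hull of the limits of $\nabla h(x^k)$ along sequences of differentiability points $x^k\to x$. It is non-empty and compact, its support function is $h^\circ(x;\cdot)$, and the mapping $\partial h$ is upper semicontinuous.
- **(C2)** (Lebourg) Given $x,y\in\Omega$, one has $h(y)-h(x)=\zeta^\top(y-x)$ for some $w\in[x,y]$ and $\zeta\in\partial h(w)$.
- **(C3)** For finite families, $\partial(\sum_ih_i)(x)\subset\sum_i\partial h_i(x)$ and $\partial(\max_ih_i)(x)\subset\operatorname{conv}\bigcup_i\partial h_i(x)$. If $u(x)=0$ and $v(x)>0$, then $\partial(u/v)(x)\subset\partial u(x)/v(x)$.
- **(C4)** If $\bar x$ is a local minimizer of $h$ on $X$, then $\partial h(\bar x)\cap D(X;\bar x)^+\ne\emptyset$, where $D(X;\bar x):=\mathbb R_+(X-\bar x)$ is the *cone of feasible directions*.

The *active cone* at $\bar x\in X$ is

$$A(\bar x):=\operatorname{cone}\Big(\bigcup_{t\in T(\bar x)}\partial g_t(\bar x)\Big),\qquad T(\bar x):=\{t\in T:g_t(\bar x)=0\}.$$

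If $t\in T(\bar x)$, $\zeta\in\partial g_t(\bar x)$ and $x\in X$, then the regularity of $g_t$ and the convexity of $X$ give $\zeta^\top(x-\bar x)\le g_t'(\bar x;x-\bar x)\le0$. Hence

$$A(\bar x)\subset D(X;\bar x)^-.\tag{3}$$

*LFMCQ* holds at $\bar x$ when (3) is an equality.

Let $C\subset\Omega$ be convex. The function $h$ is *quasiconvex on* $C$ if $h(z)\le\max\{h(x),h(y)\}$ for all $x,y\in C$ and $z\in[x,y]$. It is *pseudoconvex at* $\bar x\in C$ *on* $C$ if

$$x\in C,\quad\xi\in\partial h(\bar x),\quad\xi^\top(x-\bar x)\ge0\quad\Longrightarrow\quad h(x)\ge h(\bar x),$$

and *pseudoconvex on* $C$ if this is so at every $\bar x\in C$. The next lemma is known (see, e.g., [2]), and we include its short proof.

**Lemma 1** *(i) If $h$ is pseudoconvex on $C$, then it is quasiconvex on $C$.*

*(ii) If $h$ is quasiconvex on $\Omega$ and $0_n\notin\partial h(\bar x)$, then $h$ is pseudoconvex at $\bar x$ on $\Omega$.*

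**Proof:** (i) Suppose that $z\in\,]x,y[$ and $h(z)>\max\{h(x),h(y)\}$. Then any $\xi\in\partial h(z)$ satisfies $\xi^\top(x-z)<0$ and $\xi^\top(y-z)<0$, which is impossible.

(ii) Let $h(y)<h(\bar x)$. Take $\varepsilon>0$ so small that $h(y')<h(x)$ whenever $\|y'-y\|\le\varepsilon$ and $\|x-\bar x\|\le\varepsilon$. If $h$ is differentiable at such an $x$, quasiconvexity gives $\nabla h(x)^\top(y'-x)\le0$. By (C1), $\xi^\top(y'-\bar x)\le0$ for all $\xi\in\partial h(\bar x)$. The choice $y'=y+\varepsilon\xi/\|\xi\|$ yields $\xi^\top(y-\bar x)<0$. $\square$

In all the proofs of this section and the next which involve a single function $h$, we assume without loss of generality that $\bar x=0_n$ and $h(\bar x)=0$. The following estimate will let us pass from small balls to bounded sets.

**Lemma 2** *Let $h$ be quasiconvex on $X$ and pseudoconvex at $\bar x\in X$ on $X$. Given $R>0$ and $\alpha\in\,]0,1[$, there is $\theta\in\,]0,1]$ such that every $x\in X$ with $\|x-\bar x\|\le R$ satisfies*

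$$h(\bar x+\alpha(x-\bar x))-h(\bar x)\le\max\{h(x)-h(\bar x),\ \theta\,(h(x)-h(\bar x))\}.\tag{4}$$

**Proof:** Let $K:=X\cap\operatorname{cl}B(0_n,R)$, and let $L>0$ be a Lipschitz constant of $h$ on this compact convex set. When $h(x)\ge0$, (4) follows from quasiconvexity. So we may suppose that $h(z^0)<0$ for some $z^0\in K$.

Pseudoconvexity and (C1) give $h^\circ(0_n;z^0)<0$. Hence there are $c>0$ and a small positive multiple $z\in K$ of $z^0$ such that

$$h(\tau z)\le-c\tau\quad\text{for all }\tau\in[0,1].$$

In particular, $c\le LR$. Fix $N\in\mathbb N$ so large that $\sigma:=\alpha^{1/N}$ satisfies $(1-\sigma)L\|z\|\le c/2$.

If $x\in K$, $\tau\in\,]0,1]$ and $h(x)\le-c\tau$, then quasiconvexity yields

$$h(\sigma x)\le h(\sigma x+(1-\sigma)\tau z)+(1-\sigma)\tau L\|z\|\le-c\tau/2.$$

Given $x\in K$ with $h(x)<0$, we apply this implication $N$ times, starting from $\tau=|h(x)|/(LR)$. We obtain $h(\alpha x)\le\theta h(x)$ with $\theta:=2^{-N}c/(LR)$. $\square$

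## 3 Objective qualifications

For $\kappa\ge1$ and $u\in\mathbb R$, put

$$\psi_\kappa(u):=\max\{\kappa u,u/\kappa\}=\max\{\beta u:1/\kappa\le\beta\le\kappa\}.$$

This expression is non-decreasing in both $u$ and $\kappa$. Our substitute for the subgradient inequality of convex analysis is the *two-slope inequality*

$$\xi^\top(x-\bar x)\le\psi_\kappa\big(h(x)-h(\bar x)\big).\tag{5}$$

We shall derive it from three local conditions which, following the terminology of [10], we call objective qualifications.

**Definition 3** *The function $h$ satisfies the fractional objective qualification (FOQ) at $\bar x\in X$ if $h-h(\bar x)=u/v$ on some ball centered at $\bar x$, with $u$ convex and $v$ positive and Lipschitz.*

FOQ holds for convex functions, and for quotients of a non-negative convex function by a positive concave one.

**Definition 4** *The function $h$ satisfies the transversal objective qualification (TOQ) at $\bar x\in X$ if either $\partial h(\bar x)$ is orthogonal to $X-\bar x$, or there are a convex set $C\subset\Omega$, containing $X\cap B(\bar x,r)$ for some $r>0$, and points $z^+,z^-\in C$ such that $h$ is pseudoconvex at $\bar x$ on $C$ and*

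$$\zeta^\top(z^--\bar x)<0<\zeta^\top(z^+-\bar x)\quad\text{for all }\zeta\in\partial h(\bar x).$$

A *modulus* is a continuous non-decreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$. It is a *Dini modulus* if $\int_0^1\omega(s)s^{-1}ds<\infty$.

**Definition 5** *The function $h$ satisfies the Dini objective qualification (DOQ) at $\bar x\in X$ if it is regular at $\bar x$ and there are $z\in X$, $\gamma\ne0$ and a Dini modulus $\omega$ such that*

$$|\zeta^\top(z-\bar x)-\gamma|\le\omega(\|x-\bar x\|)\quad\text{for all }x\in X\text{ near }\bar x\text{ and all }\zeta\in\partial h(x).\tag{6}$$

Condition (6) involves just one feasible direction, so $h$ may have a kink at $\bar x$.

We call $h$ **qualified at** $\bar x$ when it is quasiconvex on $X$, is pseudoconvex at $\bar x$ on $X$, and satisfies FOQ, TOQ or DOQ at $\bar x$.

**Proposition 6** *The function $h$ is qualified at $\bar x\in X$ in each of the following cases:*

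*(a) $h$ is convex on $\Omega$.*

*(b) $h$ is quasiconvex on $\Omega$ and $0_n\notin\partial h(\bar x)$.*

*(c) $h$ is $\mathcal C^1$ and pseudoconvex on $\Omega$.*

*(d) $h$ is pseudoconvex on $X$, and $\partial h(\bar x)$ meets neither $D(X;\bar x)^+$ nor $D(X;\bar x)^-$.*

*(e) $h$ is $\mathcal C^1$ on $\Omega$ and pseudoconvex on $X$, and $\|\nabla h(x)-\nabla h(\bar x)\|\le\omega(\|x-\bar x\|)$ for all $x\in X$ near $\bar x$, where $\omega$ is a Dini modulus.*

**Proof:** In all cases, the two generalized convexity requirements are either immediate or given by Lemma 1.

(a) FOQ holds with $v\equiv1$.

(b) By separation, there is $d$ with $\zeta^\top d>0$ for all $\zeta\in\partial h(0_n)$. By Lemma 1(ii), TOQ holds with $C=\Omega$ and $z^\pm=\pm\varepsilon d$, for small $\varepsilon>0$.

(c) If $\nabla h(0_n)=0_n$, the first alternative of TOQ holds. Otherwise (b) applies.

(d) Separating the compact convex set $\partial h(0_n)$ from the closed convex cone $D(X;0_n)^+$, we find $d\in\operatorname{cl}D(X;0_n)$ with $h^\circ(0_n;d)<0$. By continuity, $d$ can be taken in $D(X;0_n)$, and a positive multiple of it serves as $z^-\in X$. The same argument for $-\partial h(0_n)$ provides $z^+\in X$. Thus TOQ holds with $C=X$.

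(e) If $\nabla h(0_n)$ is orthogonal to $X$, TOQ holds. Otherwise, choose $z\in X$ with $\gamma:=\nabla h(0_n)^\top z\ne0$. Then DOQ holds with the modulus $\|z\|\,\omega$. $\square$

Even for analytic functions, DOQ can hold where the other two conditions fail.

**Example 7** Let $X=\{x\in\mathbb R^2:x_1^2\le x_2\le1/16\}$, $\Omega=\{x:|x_1|<1/3\}$ and

$$h(x)=\frac{x_2-x_1^4}{1-8x_1^2}.$$

On $X$ we have $h(x)\ge\frac{15}{16}x_1^2$. Suppose that $x,y\in X$ and $h(y)<h(x)=:c$. Both points lie in the strip $\{w:w_1^2\le16c/15\}$, on which $H(w):=w_2-w_1^4-c(1-8w_1^2)$ is convex. Since $H(y)<0=H(x)$ and $\nabla h(x)$ is a positive multiple of $\nabla H(x)$, we get $\nabla h(x)^\top(y-x)<0$. So $h$ is pseudoconvex on $X$. As $\nabla h(0_2)=(0,1)$, DOQ holds at $0_2$.

On the other hand, $h(a,0)<0$ for $0<|a|<1/3$. Any convex set containing both a neighborhood of $0_2$ in $X$ and a point with negative second coordinate contains a point $(a,0)$ with $a\neq0$. Hence TOQ fails at $0_2$. So does FOQ, which by (C3) would make $h$ pseudoconvex at $0_2$ on a ball.

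The first lemma treats those points $x$ from which one can move across the hyperplane $\xi^\top(x-\bar x)=0$.

**Lemma 8** *Let $h$ be pseudoconvex at $\bar x$ on a convex set $C\subset\Omega$, and let $z\in C$ satisfy $\zeta^\top(z-\bar x)\ne0$ for all $\zeta\in\partial h(\bar x)$. Given $\xi\in\partial h(\bar x)$, there are $\kappa\ge1$ and $r>0$ such that (5) holds for every $x\in C\cap B(\bar x,r)$ with*

$$\big(\xi^\top(x-\bar x)\big)\big(\xi^\top(z-\bar x)\big)\le0.$$

**Proof:** For such an $x$, put

$$s:=\xi^\top x,\qquad\tau:=\frac{s}{s-\xi^\top z}\in[0,1[\,,\qquad y:=x+\tau(z-x)\in C.$$

Then $\xi^\top y=0$, so that $h(y)\ge0$. By (C2), there are $w\in[x,y]$ and $\zeta\in\partial h(w)$ with

$$h(x)\ge h(x)-h(y)=\tau\,\zeta^\top(x-z)=\beta s,\qquad\beta:=\frac{\zeta^\top(z-x)}{\xi^\top(z-x)}.$$

The set $\{\zeta_0^\top z/\xi^\top z:\zeta_0\in\partial h(0_n)\}$ is a compact interval containing $1$ but not $0$. So it lies in $]1/\kappa,\kappa[$ for some $\kappa>1$. When $x\to0_n$, we have $\tau\to0$ and $w\to0_n$. By the upper semicontinuity of $\partial h$, it follows that $\beta\in[1/\kappa,\kappa]$ for $\|x\|$ small enough. Therefore $s\le h(x)/\beta\le\psi_\kappa(h(x))$. $\square$

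If the hyperplane supports $X$, it cannot be crossed inside $X$. In that case we compare the values of $h$ at the points $2^{-k}x$.

**Lemma 9** *Let $h$ be quasiconvex on $X$ and satisfy DOQ at $\bar x$, with $\gamma$ as in (6). Given $\xi\in\partial h(\bar x)$, there is $r>0$ such that (5) holds with $\kappa=2$ for every $x\in X\cap B(\bar x,r)$ with $\gamma\,\xi^\top(x-\bar x)>0$.*

**Proof:** Taking $x=0_n$ in (6) gives $\xi^\top z=\gamma$, so $z\neq0_n$. Choose $r_0\in\,]0,\|z\|[$ such that $\omega(r_0)\le|\gamma|/2$, $h$ has a Lipschitz constant $L$ on $B(0_n,r_0)\subset\Omega$, and (6) holds on $X\cap B(0_n,r_0)$. Put $M:=1+2L\|z\|/|\gamma|$.

We claim that every $x\in X$ with $M\|x\|<r_0$ and $\gamma h(x)>0$ satisfies

$$2h(x/2)\le h(x)+\frac4{|\gamma|}\,\omega(M\|x\|)\,|h(x)|.\tag{7}$$

Let $\tau_0:=2h(x)/\gamma>0$ and $\delta:=\omega(M\|x\|)\le|\gamma|/2$. Since $\tau_0\|z\|\le M\|x\|<\|z\|$, the triangle $\operatorname{conv}\{0_n,x,\tau_0z\}$ lies in $X\cap\operatorname{cl}B(0_n,M\|x\|)$. Hence $|\zeta^\top z-\gamma|\le\delta$ for every subgradient $\zeta$ of $h$ at a point of this triangle.

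By (C2), $h(\tau_0z)/\gamma\ge\tau_0/2=h(x)/\gamma>0$. By continuity, $h(\tau z)=h(x)$ for some $\tau\in\,]0,\tau_0]$. Two further applications of (C2) give

$$h(x)=h(\tau z)\le\tau(\gamma+\delta),\qquad h\Big(\frac{x+\tau z}2\Big)-h\Big(\frac x2\Big)\ge\frac\tau2(\gamma-\delta).$$

By quasiconvexity, $h((x+\tau z)/2)\le h(x)$. Consequently,

$$2h(x/2)\le2h(x)-\tau(\gamma-\delta)=2h(x)-\tau(\gamma+\delta)+2\tau\delta\le h(x)+2\tau_0\delta,$$

which is (7).

Now let $0<r<r_0/M$ and $\varepsilon_k:=4\,\omega(2^{-k}Mr)/|\gamma|$ for $k\ge0$. As $\omega$ is non-decreasing,

$$\sum_{k\ge0}\varepsilon_k\le\frac4{|\gamma|\ln2}\int_0^{2Mr}\frac{\omega(s)}s\,ds.$$

By the Dini condition, we can fix $r$ so that this sum is at most $1/2$.

Take $x\in X\cap B(0_n,r)$ with $\gamma\,\xi^\top x>0$, and put $q_k:=2^kh(2^{-k}x)$. Regularity and (7) give

$$\lim_{k\to\infty}q_k=h^\circ(0_n;x)\ge\xi^\top x,\qquad q_{k+1}\le q_k+\varepsilon_k|q_k|\ \text{ whenever }\gamma q_k>0.\tag{8}$$

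Suppose first that $\gamma>0$. Then $q_k>0$ for large $k$. If $q_k\le0$ for some $k$, quasiconvexity would force $q_j\le0$ for all $j\ge k$. So every $q_k$ is positive, and (8) yields

$$\xi^\top x\le q_0\prod_{k\ge0}(1+\varepsilon_k)\le e^{1/2}h(x)\le\psi_2(h(x)).$$

Suppose now that $\gamma<0$. Then $\xi^\top x<0$, and there is nothing to prove if $h(x)\ge0$. If $q_0=h(x)<0$, induction in (8) shows that $q_{k+1}\le(1-\varepsilon_k)q_k<0$ for all $k$. Since $\prod_k(1-\varepsilon_k)\ge1-\sum_k\varepsilon_k\ge1/2$, we conclude that $\xi^\top x\le h(x)/2=\psi_2(h(x))$. $\square$

We say that $h$ *grows at least linearly on* $X$ if, for some $c>0$, one has $h(x)\ge c\|x\|$ for all $x\in X$ of sufficiently large norm. When $X$ is bounded, every function has this property.

**Theorem 10** *Let $h$ be qualified at $\bar x\in X$, and let $\xi\in\partial h(\bar x)$.*

*(i) For every bounded set $K\subset X$, there is $\kappa\ge1$ such that (5) holds on $K$.*

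*(ii) If $h$ is convex on $\Omega$ or grows at least linearly on $X$, there is $\kappa\ge1$ such that (5) holds on $X$.*

**Proof:** (i) We first obtain (5) on $X\cap B(0_n,r)$, for some $\kappa$ and $r$.

Under FOQ, (C3) gives $v(0_n)\xi\in\partial u(0_n)$. Hence, for $x$ near $0_n$,

$$\xi^\top x\le\frac{u(x)}{v(0_n)}=\frac{v(x)}{v(0_n)}\,h(x)\le\psi_2(h(x)).$$

Under the first alternative of TOQ, $\xi^\top x=0$ on $X$, and then $h\ge0$ on $X$ by pseudoconvexity. Under the second, Lemma 8 with $z=z^+$ covers the points with $\xi^\top x\le0$, and Lemma 8 with $z=z^-$ covers the others.

Under DOQ, $\zeta^\top z=\gamma$ for all $\zeta\in\partial h(0_n)$. So Lemma 8 with $C=X$ covers the points with $\gamma\,\xi^\top x\le0$, and Lemma 9 covers the others.

Now choose $R>0$ with $K\subset\operatorname{cl}B(0_n,R)$, then $\alpha\in\,]0,1[$ with $\alpha R<r$, and let $\theta$ be given by Lemma 2. For $x\in K$,

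$$\xi^\top x\le\frac1\alpha\psi_\kappa(h(\alpha x))\le\frac1\alpha\psi_\kappa\big(\max\{h(x),\theta h(x)\}\big)\le\psi_{\kappa/(\alpha\theta)}(h(x)).$$

(ii) In the convex case, take $\kappa=1$. In the other case, there is $c>0$ such that, outside a bounded subset of $X$, one has $h(x)\ge c\|x\|$, and hence $\xi^\top x\le(\|\xi\|/c)\,h(x)$ with $h(x)\geq 0$. On that bounded subset, (i) applies. $\square$

## 4 Cone conditions

For a weight vector $\lambda\ge0_p$, consider the condition

$$\Big(\sum_{i=1}^p\lambda_i\partial f_i(\bar x)\Big)\cap D(X;\bar x)^+\ne\emptyset.\tag{9}$$

We begin with the standard implications, which need no objective qualification.

**Proposition 11** *Let $\bar x\in X$.*

*(i) If $\bar x$ is locally weakly efficient, then (9) holds for some $\lambda\ge0_p$.*

*(ii) If $\bar x$ is locally properly efficient, then (9) holds for some $\lambda>0_p$.*

*(iii) If each $f_i$ is pseudoconvex at $\bar x$ on $X$ and (9) holds for some $\lambda\ge0_p$, then $\bar x\in X_{wE}$.*

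**Proof:** Write $u_i:=f_i-f_i(\bar x)$.

(i) The point $\bar x$ is a local minimizer of $\max_iu_i$ on $X$. Apply (C4) and (C3).

(ii) Adding the $p$ inequalities in (2), we see that $\bar x$ is a local minimizer on $X$ of

$$\sum_{i=1}^pu_i+p\rho\max\{0,u_1,\dots,u_p\}.$$

By (C4), (C3) and the convexity of the sets $\partial f_i(\bar x)$, condition (9) holds with $\lambda_i=1+p\rho\alpha_i$ for some $\alpha_i\ge0$.

(iii) If $x\in X$ and $f(x)<f(\bar x)$, then $\xi_i^\top(x-\bar x)<0$ for all $i$ and all $\xi_i\in\partial f_i(\bar x)$. This contradicts (9). $\square$

The next result extends [9, Theorem 25(i)].

**Theorem 12** *Let $f_1,\dots,f_p$ be qualified at $\bar x\in X$. The following statements are equivalent:*

*(i) Condition (9) holds for some $\lambda>0_p$.*

*(ii) $\bar x$ is properly efficient on every bounded subset of $X$.*

*(iii) $\bar x$ is locally properly efficient.*

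*If, in addition, each $f_i$ is convex on $\Omega$ or grows at least linearly on $X$, they are also equivalent to $\bar x\in X_{pE}$.*

**Proof:** Both (ii) and $\bar x\in X_{pE}$ imply (iii), and (iii) implies (i) by Proposition 11.

Assume (i), and take $\xi_i\in\partial f_i(\bar x)$ with $\sum_i\lambda_i\xi_i\in D(X;\bar x)^+$. Let $K$ be a bounded subset of $X$ or, under the additional assumption, let $K=X$. By Theorem 10, there is a single $\kappa$ for which all the pairs $(f_i,\xi_i)$ satisfy (5) on $K$. Thus, for $x\in K$ and $u_j:=f_j(x)-f_j(\bar x)$,

$$\sum_{j=1}^p\lambda_j\psi_\kappa(u_j)\ge\sum_{j=1}^p\lambda_j\xi_j^\top(x-\bar x)\ge0.$$

We conclude as in [8] and [4]. If $u_i<0$, then

$$-\frac{\lambda_iu_i}\kappa\le\sum_{j\ne i}\lambda_j\psi_\kappa(u_j)\le\kappa\Big(\sum_{j\ne i}\lambda_j\Big)\max\{0,u_1,\dots,u_p\}.$$

So (2) holds on $K$ with $\rho=\kappa^2\max_i\sum_{j\ne i}\lambda_j/\lambda_i$. $\square$

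The following simple instances show that Theorem 12 detects points which weighted sums miss, and that two of the side conditions are needed.

**Example 13** (i) Let $X=[-1,1]$, $\Omega=\,]-2,2[$ and $f(x)=(4x-x^2,\,-4x-x^2)$. Proposition 6(b) applies, and (9) holds at every $\bar x\in X$ with $\lambda=(4+2\bar x,\,4-2\bar x)$. Hence $X_{pE}=X$. Every weighted sum with $\lambda\ge0_2$ is strictly concave, so only $\pm1$ can minimize one.

(ii) Let $X=\mathbb R_+$ and $f(x)=(x,\,-x-x^3)$. Both objectives are qualified at $0$, and (9) holds there with $\lambda=(1,1)$. The ratio of gain to loss at $x>0$ is $1+x^2$, so $0\notin X_{pE}$. Thus the additional assumption in Theorem 12 cannot be deleted.

(iii) Let $X=[-1,1]$ and $f(x)=(x^3,x^3)$. Then (9) holds at $0$ for every $\lambda$, but $0\notin X_{wE}$. Thus the condition $0_n\notin\partial h(\bar x)$ cannot be deleted from Proposition 6(b).

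## 5 KKT conditions

We now replace the cone of feasible directions by the constraint data:

$$(KKT)\qquad\Big(\sum_{i=1}^p\lambda_i\partial f_i(\bar x)\Big)\cap(-A(\bar x))\ne\emptyset.$$

**Theorem 14** *Let $f_1,\dots,f_p$ be qualified at $\bar x\in X$. This is the case, in particular, if each of them satisfies one of the conditions (a)-(e) of Proposition 6.*

*(i) If (KKT) holds for some $\lambda\ge0_p$, then $\bar x\in X_{wE}$.*

*(ii) If (KKT) holds for some $\lambda>0_p$, then $\bar x$ is properly efficient on every bounded subset of $X$. Moreover, $\bar x\in X_{pE}$ if $X$ is bounded or, more generally, if each $f_i$ is convex on $\Omega$ or grows at least linearly on $X$.*

*(iii) If LFMCQ holds at $\bar x$ and $\bar x$ is locally weakly efficient (locally properly efficient), then (KKT) holds for some $\lambda\ge0_p$ ($\lambda>0_p$, respectively).*

**Proof:** By (3), $-A(\bar x)\subset D(X;\bar x)^+$, with equality under LFMCQ. Hence (KKT) implies (9), and the two conditions coincide under LFMCQ. The statements follow from Proposition 11 and Theorem 12. $\square$

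For convex objectives, $\sum_i\lambda_i\partial f_i(\bar x)=\partial(\lambda^\top f)(\bar x)$, and we recover [9, Theorem 27]. We also recover [9, Theorem 29], because in the setting of that paper each of its two hypotheses implies LFMCQ. For the local Slater condition, this is [9, Theorem 15(iii)]. The extended Kuhn-Tucker condition gives $A(\bar x)^-\subset\operatorname{cl}D(X;\bar x)$, and taking polars yields LFMCQ when $A(\bar x)$ is closed.

The constraints enter the proof only through (3). So Theorem 14 also applies to the extended-valued convex constraints of [10]. As in the convex case, LFMCQ cannot be weakened in (iii): if $v\in D(X;\bar x)^-\setminus A(\bar x)$ and $f_i(x)=-v^\top x$ for all $i$, then $\bar x\in X_{pE}$ and (KKT) fails for every $\lambda\ge0_p$.

We turn to the assumptions on the objectives. The two-slope inequality is necessary, and not only sufficient, for a result like Theorem 14(ii).

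**Proposition 15** *Let $h$ be locally Lipschitz on $\Omega$, $\bar x\in X$, $\xi\in\partial h(\bar x)$ and $f(x)=(h(x),-\xi^\top x,\dots,-\xi^\top x)$. Then (KKT) holds with $\lambda=(p-1,1,\dots,1)$. Moreover, $\bar x$ is properly efficient on $K\subset X$ if and only if (5) holds on $K$ for some $\kappa\ge1$.*

**Proof:** The first assertion follows from $0_n\in A(\bar x)$. For the second, put $u:=h(x)-h(\bar x)$ and $s:=\xi^\top(x-\bar x)$, and assume without loss of generality that $\rho\ge1$. Condition (2) reads

$$\max\{-u,s\}\le\rho\max\{0,u,-s\}.$$

For $u\ge0$ this amounts to $s\le\rho u$, and for $u<0$ it amounts to $s\le u/\rho$. So it is (5) with $\kappa=\rho$. $\square$

**Corollary 16** *Let $X$ be compact, and let $h$ have a locally Hölder gradient on $\Omega$. The following statements are equivalent:*

*(i) $h$ is pseudoconvex on $X$.*

*(ii) Whenever $f_1=h$ and $f_2,\dots,f_p$ are linear, every feasible point satisfying (KKT) with some $\lambda>0_p$ belongs to $X_{pE}$.*

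**Proof:** Statement (i) implies (ii) by Proposition 6(a),(e) and Theorem 14(ii). Conversely, (ii) and Proposition 15 give (5) on $X$ for each $\bar x\in X$, and (5) implies pseudoconvexity at $\bar x$. $\square$

Corollary 16 is false for general $\mathcal C^1$ functions. More precisely, the Dini condition is the exact threshold in Proposition 6(e).

**Theorem 17** *Let $\omega$ be a concave modulus with $\int_0^1\omega(s)s^{-1}ds=\infty$. There is a problem $P$ with $n=p=2$ and $0_2\in X$ having the following properties:*

*(i) $X$ and $T$ are compact, the constraints are affine and depend continuously on $t$, and there is a Slater point.*

*(ii) $f_2$ is linear, $f_1\in\mathcal C^1(\mathbb R^2)$, and both $f_1$ and $-f_1$ are pseudoconvex on $X$.*

*(iii) $\|\nabla f_1(x)-\nabla f_1(0_2)\|\le\omega(\|x\|)$ for all $x\in X$.*

*(iv) (KKT) holds at $0_2$ with $\lambda=(1,1)$, but $0_2$ is not locally properly efficient.*

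**Proof:** Replacing $\omega$ by $\min\{\omega,1\}$, we may assume that $\omega\le1$. By concavity, $\omega(s)/s$ is non-increasing. It tends to $\infty$ as $s\downarrow0$, because the integral diverges. We shall construct a function whose level sets in $X$ are segments of slowly varying slope.

*Step 1: the boundary and the slopes.* Put $r_1:=1$. Given $r_k$, choose $0<s_k<a_k<r_k$ such that the integrals of $\omega(r)/(8r)$ over $[s_k,a_k]$ and over $[a_k,r_k]$ both exceed $k$. Integrating suitable continuous cut-offs of $\pm\omega(r)/(8r)$, we obtain a $\mathcal C^1$ function $\phi_k$, with compact support in $]s_k,r_k[$, such that

$$0\le\phi_k\le k,\qquad\phi_k(a_k)=k,\qquad r|\phi_k'(r)|\le\omega(r)/8.$$

Put $r_{k+1}:=s_k/2$. Since $\omega(s)/s\to\infty$, there are positive numbers $\beta_k\downarrow0$ with

$$\beta_ke^k\le\omega(\beta_ks_k/4)/8.$$

Let $b\in\mathcal C^1([0,1])$ be determined by $b(0)=b'(0)=0$, $b'=\beta_k$ on $[s_k,r_k]$, and $b'$ affine on $[r_{k+1},s_k]$. Then $b$ is convex, $b'>0$ on $]0,1]$, and

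$$\beta_ks_k/4\le b(r)\le\beta_kr\quad\text{for }r\in[s_k,r_k].$$

Define $m:=\beta_k(e^{\phi_k}-1)$ on each $[s_k,r_k]$, and $m:=0$ on the rest of $]0,1]$. Then $m$ is $\mathcal C^1$ on $]0,1]$, $m(1)=0$, and

$$r|m'(r)|\le\frac{\omega(r)}8\big(b'(r)+m(r)\big),\qquad0\le m(r)\le\frac{\omega(b(r))}8,\tag{10}$$

$$a_k\,m(a_k)\ge(e^k-1)\,b(a_k).\tag{11}$$

The set

$$X:=\{x\in\mathbb R^2:0\le x_1\le1,\ b(x_1)\le x_2\le b(1)\}$$

is compact and convex, with non-empty interior. Take as $T$ the unit circle, and let $g_t(x):=t^\top x-\max_{y\in X}t^\top y$. These constraints define $X$, and every interior point satisfies all of them strictly. This proves (i).

*Step 2: the objective.* For $r\in\,]0,1]$, let

$$\Phi(x_1,r):=b(r)+m(r)(r-x_1).$$

If $0\le x_1\le r$, then (10) shows that the partial derivative with respect to $r$ satisfies

$$\Phi_r(x_1,r)=b'(r)+m(r)+m'(r)(r-x_1)\ge\tfrac78\big(b'(r)+m(r)\big)>0.\tag{12}$$

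Moreover, $\Phi(x_1,x_1)=b(x_1)$ for $x_1>0$, $\Phi(x_1,1)=b(1)$, and $\Phi(0,r)\to0$ as $r\downarrow0$. Every $x\in X\setminus\{0_2\}$ has $x_2>0$, and so it determines a unique $r(x)\in\,]0,1]$ such that

$$r(x)\ge x_1,\qquad\Phi(x_1,r(x))=x_2.$$

Note that $b(r(x))\le x_2\le\Phi(0,r(x))$. The second inequality keeps $r(\cdot)$ locally away from $0$, so uniqueness implies that $r(\cdot)$ is continuous on $X\setminus\{0_2\}$. By the implicit function theorem, it is $\mathcal C^1$ on $\operatorname{int}X$, with gradient $(m(r),1)/\Phi_r(x_1,r)$ evaluated at $r=r(x)$.

Put $u(0_2):=0$ and, for $x\in X\setminus\{0_2\}$,

$$u(x):=\Phi(0,r(x))=x_2+m(r(x))\,x_1.$$

Then $u$ is continuous on $X$. Its gradient on $\operatorname{int}X$ is

$$G(x):=(1+\eta(x))\,(m(r),1),\qquad\eta(x):=\frac{m'(r)\,x_1}{\Phi_r(x_1,r)},\qquad r=r(x).$$

These formulas define $G$ continuously on $X\setminus\{0_2\}$. From (10), (12) and the monotonicity of $\omega(s)/s$, we get

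$$|\eta(x)|\le\frac{x_1\,\omega(r)}{7r}\le\frac{\omega(x_1)}7\le\frac17,\qquad m(r)\le\frac{\omega(x_2)}8.$$

Setting $G(0_2):=(0,1)$, we conclude that

$$\|G(x)-G(0_2)\|\le\tfrac27\,\omega(\|x\|)\quad\text{for all }x\in X.\tag{13}$$

In particular, $G$ is uniformly continuous on $X$. Approximating segments of $X$ by interior ones gives $u(y)-u(x)=\int_0^1G(x+\tau(y-x))^\top(y-x)\,d\tau$ for all $x,y\in X$. Hence

$$u(y)-u(x)-G(x)^\top(y-x)=o(\|y-x\|)\quad\text{uniformly in }x,y\in X.$$

By Whitney's extension theorem [20], a continuous pair $(u,G)$ with this property on a compact set is the restriction of a $\mathcal C^1$ function on $\mathbb R^2$ and of its gradient. We denote the extension again by $u$, and take

$$f(x):=(-u(x),\,x_2).$$

Then (iii) follows from (13).

*Step 3: pseudoconvexity.* It suffices to show that $G(x)^\top(y-x)$ and $u(y)-u(x)$ have the same sign for all $x,y\in X$. If $x=0_2$ and $y\ne0_2$, both are positive.

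Let $x\ne0_2$ and $r=r(x)$. Then

$$G(x)^\top(y-x)=(1+\eta(x))\big(y_2-\Phi(y_1,r)\big),\qquad1+\eta(x)>0.$$

If $y=0_2$, both quantities are negative. If $y\ne0_2$, then (12) shows that $u(y)-u(x)$ has the sign of $r(y)-r$, and there are two cases.

- If $y_1\le r$, then $y_2-\Phi(y_1,r)=\Phi(y_1,r(y))-\Phi(y_1,r)$ has this same sign, again by (12).
- If $y_1>r$, then $r(y)>r$ and $y_2\ge b(y_1)>b(r)\ge\Phi(y_1,r)$.

This proves (ii).

*Step 4: unbounded trade-offs.* Since $\nabla f_1(0_2)+\nabla f_2(0_2)=0_2$, (KKT) holds with $\lambda=(1,1)$. The feasible points $x^k:=(a_k,b(a_k))$ converge to $0_2$ and satisfy $r(x^k)=a_k$. By (11),

$$\frac{f_1(0_2)-f_1(x^k)}{f_2(x^k)-f_2(0_2)}=\frac{b(a_k)+a_k\,m(a_k)}{b(a_k)}\ge e^k.$$

This proves (iv). $\square$

The problem just constructed has the same constraints, and the same objective gradients at $0_2$, as the linear problem with objective $(-x_2,x_2)$, for which $0_2$ is properly efficient. So, without some objective qualification, no condition involving only these data can characterize proper efficiency for all $\mathcal C^1$ objectives that are pseudoconvex on $X$.

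**Example 18** Consider the robust counterpart

$$\text{"min"}\ \Big(\max_{w\in\mathcal U_1}F_1(x,w),\dots,\max_{w\in\mathcal U_p}F_p(x,w)\Big)\quad\text{s.t.}\quad a^\top x\ge b,\ (a,b)\in\mathcal V,$$

where the $\mathcal U_i$ and $\mathcal V$ are non-empty compact subsets of Euclidean spaces. Suppose that $F_i$ and $\nabla_xF_i$ are continuous on $\Omega\times\mathcal U_i$, and that each $F_i(\cdot,w)$ is quasiconvex on $\Omega$. Suppose also that $X$ is bounded and that there is a Slater point, so that LFMCQ holds on $X$ by [9, Lemma 8].

The worst-case objectives $f_i$ are locally Lipschitz and quasiconvex on $\Omega$. By [6, Section 2.8],

$$\partial f_i(\bar x)=\operatorname{conv}\{\nabla_xF_i(\bar x,w):w\in\mathcal U_i,\ F_i(\bar x,w)=f_i(\bar x)\}.$$

Let $\bar x\in X$ be such that none of these $p$ sets contains $0_n$. By Proposition 6(b) and Theorem 14, $\bar x$ is properly efficient if and only if there are, for each $i$, a non-empty finite family of worst-case scenarios $w_{ik}\in\mathcal U_i$ at $\bar x$ and numbers $\alpha_{ik}>0$ such that

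$$\sum_{i,k}\alpha_{ik}\nabla_xF_i(\bar x,w_{ik})\in\operatorname{cone}\{a:(a,b)\in\mathcal V,\ a^\top\bar x=b\}.$$

## References

[1] D.E. Apushkinskaya, A.I. Nazarov, A counterexample to the Hopf-Oleinik lemma (elliptic case), Anal PDE 9 (2016) 439-458.

[2] D. Aussel, Subdifferential properties of quasiconvex and pseudoconvex functions: unified approach, J Optim Theory Appl 97 (1998) 29-45.

[3] G. Caristi, M. Ferrara, A. Stefanescu, Semi-infinite multiobjective programming with generalized invexity, Math Reports 12 (2010) 217-233.

[4] K.L. Chew, E.U. Choo, Pseudolinearity and efficiency, Math Program 28 (1984) 226-239.

[5] E.U. Choo, Proper efficiency and the linear fractional vector maximum problem, Oper Res 32 (1984) 216-220.

[6] F.H. Clarke, Optimization and nonsmooth analysis, Wiley, New York, 1983.

[7] J. Dutta, C.S. Lalitha, Optimality conditions in convex optimization revisited, Optim Lett 7 (2013) 221-229.

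[8] A.M. Geoffrion, Proper efficiency and the theory of vector maximization, J Math Anal Appl 22 (1968) 618-630.

[9] M.A. Goberna, F. Guerra-Vazquez, M.I. Todorov, Constraint qualifications in convex vector semi-infinite optimization, Eur J Oper Res 249 (2016) 32-40. Statements are cited by their numbers in the version of February 17, 2015.

[10] M.A. Goberna, N. Kanzi, Optimality conditions in convex multiobjective SIP, Math Program 164 (2017) 167-191.

[11] F. Guerra-Vazquez, J.-J. Rückmann, On proper efficiency in multiobjective semi-infinite optimization, in: H. Xu, K.L. Teo, Y. Zhang (Eds.), Optimization and control techniques and applications, Springer, Berlin, 2014, pp. 115-135.

[12] M.A. Hanson, R. Pini, C. Singh, Multiobjective programming under generalized type I invexity, J Math Anal Appl 261 (2001) 562-577.

[13] N.T.T. Huong, N.D. Yen, Improperly efficient solutions in a class of vector optimization problems, arXiv:2008.00491, 2020.

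[14] V. Jeyakumar, B. Mond, On generalised convex mathematical programming, J Austral Math Soc Ser B 34 (1992) 43-53.

[15] N. Kanzi, On strong KKT optimality conditions for multiobjective semi-infinite programming problems with Lipschitzian data, Optim Lett 9 (2015) 1121-1129.

[16] N. Kanzi, M. Soleimani-damaneh, Characterization of the weakly efficient solutions in nonsmooth quasiconvex multiobjective optimization, J Global Optim 77 (2020) 627-641.

[17] P. Kesarwani, P.K. Shukla, J. Dutta, K. Deb, Approximations for Pareto and proper Pareto solutions and their KKT conditions, arXiv:1909.00714, 2019.

[18] O.L. Mangasarian, Pseudo-convex functions, SIAM J Control 3 (1965) 281-290.

[19] F. Plastria, Lower subdifferentiable functions and their minimization by cutting planes, J Optim Theory Appl 46 (1985) 37-53.

[20] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, Trans Amer Math Soc 36 (1934) 63-89.
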